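\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ub}{\bar L}
\newcommand{\lb}{\underline L}
\newcommand{\bx}{\bar x}
\newcommand{\cD}{\mathcal D}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\Argmin}{Argmin}

\title{\textbf{Global Convergence of Model BPG from Model Approximation Alone,
with a Sharp Dimension Threshold for Definable Kernels}}
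\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model BPG minimizes a nonconvex nonsmooth function by repeatedly minimizing a
model of it plus a Bregman distance. Mukkamala, Fadili and Ochs proved that the
iterates converge when the models are regular, definable and vary in a controlled
way with their center, the kernel is $C^2$ and locally strongly convex, and all
limit points are interior. We show that the two-sided bound on the model error is
the only property of the models that is needed. For a Kurdyka--{\L}ojasiewicz
objective and a kernel with locally Lipschitz gradient, one interior limit point
forces convergence to a critical point, even with inexact subproblems. For
definable data we admit every Legendre kernel. The same conclusion then holds
unless the limit point lies in a set of codimension two that depends only on the
kernel, and it holds without exception in dimensions one and two. Both statements
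are optimal: we construct a semialgebraic Legendre kernel, finite on all of $\R^3$,
for which the Bregman proximal point method accumulates on a closed curve. In
$\R^4$, mirror descent on a relatively smooth definable function can do the same.
\end{abstract}

\section{Introduction}

This paper concerns the problem
\[
(\mathcal P)\qquad \inf_{x\in\R^N} f(x),
\]
for a proper, lower semicontinuous (lsc) function $f$ that is bounded from below.
Many methods for $(\mathcal P)$ replace $f$ near the current point $x$ by a simpler
\emph{model} $f(\cdot\,;x)$. Gradient descent uses the linearization of $f$, and the
prox-linear method linearizes the inner map of a composition.

Classically, the model error is bounded by a multiple of $\norm{z-x}^2$. For
linearizations, \cite{BBT17,BSTV18} replaced this bound by the Bregman distance
$D_h$ of a convex kernel $h$. Mukkamala, Fadili and Ochs \cite{MFO} did so for
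general models through the \emph{model approximation property} (MAP),
\begin{equation}\label{eq:map-intro}
-\lb D_h(z,x)\le f(z)-f(z;x)\le \ub D_h(z,x),
\end{equation}
and studied the Model BPG iteration
\[
x_{k+1}\in\Argmin_z\Big\{f(z;x_k)+\frac1{\tau_k}D_h(z,x_k)\Big\}.
\]
Their main theorem \cite[Sections 3.5 and 3.6]{MFO} says that $(x_k)$ has finite
length and converges to a critical point of $f$. Besides \eqref{eq:map-intro}, its
hypotheses include the following, where $\Omega=\operatorname{int}\dom h$.
\begin{itemize}
\item[(M)] The function $(z,x)\mapsto f(z;x)$ is definable, continuous on its domain
and subdifferentially regular. It satisfies qualification conditions, and it has
subgradients in $x$ of size $O(\norm{z-x})$.
\item[(K)] The kernel is definable, $C^2$ on $\Omega$, and strongly convex on compact
convex subsets of $\Omega$.
\item[(S)] The objective is coercive, the step sizes converge, the subproblems are
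solved exactly, and every limit point lies in $\Omega$.
\end{itemize}

These hypotheses exclude simple situations in which MAP holds. The pair
$f(x)=|x^4-1|$, $h(x)=x^4/4$, which illustrates MAP in \cite{MFO}, violates (K).
So do the kernels $\norm{x}_p^p$ with $p\ne2$. Capped losses and $\ell_0$ penalties
violate (M), and quasi-Newton models are not even functions of the center alone.

We show that (M) can be deleted and that (S) can be reduced to the existence of one
limit point in $\Omega$. Most of (K) can be deleted too. However, a real obstruction
remains in the interior of the domain, and it first appears in dimension three.

\subsection{Contributions}
\begin{itemize}
\item We prove convergence for arbitrary models satisfying MAP, when $f$ is a
Kurdyka--{\L}ojasiewicz (KL) function and $\nabla h$ is Lipschitz near one interior
limit point (Theorem~\ref{thm:main}(a)). This contains the main theorem of
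\cite{MFO}. The rates depend on the KL exponent of $f$ itself.
\item We prove a structure theorem for definable Legendre kernels. Outside a set
$\Sigma_h$ of dimension at most $N-2$, the Bregman distance locally dominates the
squared Euclidean distance in suitable continuous coordinates
(Theorem~\ref{thm:codim}).
\item For definable $f$ and $h$, with no second order hypothesis, we deduce that one
limit point in $\Omega\setminus\Sigma_h$ forces convergence. For $N\le2$, any limit
point in $\Omega$ does (Theorem~\ref{thm:main}(b),(c)).
\item We show that the dimension $N-2$ and the restriction $N\le2$ are optimal,
already for the Bregman proximal point method with $\Omega=\R^3$
(Theorem~\ref{thm:three}). Mirror descent fails in $\R^4$
(Theorem~\ref{thm:four}). Two planar examples show that the interior limit point
is needed and that ``Lipschitz'' cannot be weakened to ``H\"older''
(Proposition~\ref{prop:plane}).
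\end{itemize}

\subsection{Related work}
\paragraph{Bregman distances.}
The convergence theorem of \cite{BSTV18} uses a strongly convex kernel with locally
Lipschitz gradient. Local versions of both conditions persist in the recent
variable-kernel theory \cite{MO26}. Chen and So \cite{CS26} and Chen, Fan and So
\cite{CFS26} treat limit points on the boundary of $\Omega$, for proximal point and
proximal gradient steps with separable, strongly convex $C^3$ kernels. Those results
and ours are complementary, since we prove no convergence to boundary points.
Nonconvergent mirror descent sequences on polytopes appear in \cite{BP22,LW26}. We
know of no earlier example with definable data and a kernel of full domain.

\paragraph{Model functions.}
Drusvyatskiy, Ioffe and Lewis \cite{DIL21} showed that a short step of a Taylor-like
model method lies near an almost stationary point of $f$. Lemma~\ref{lem:gap} adapts
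this idea. The use of a Bregman--Moreau envelope of $f$ to monitor a model method
comes from \cite{DDM18}. Value function arguments \cite{BP16,LT23} give convergence
under regularity assumptions on the models. The result closest to
Theorem~\ref{thm:main}(a), apart from \cite{MFO}, is due to Xu, Li and Pong
\cite[Theorem 3.2]{XLP26}. They also need only the KL property of $f$, but they work
with the Euclidean kernel, convex models and weakly convex $f$.
Remark~\ref{rem:xlp} removes these restrictions.

\paragraph{Kurdyka--{\L}ojasiewicz inequality.}
We use the KL inequality for definable functions \cite{BDLS07,ABRS10} and the
trapping argument of \cite{AMA05,ABS13}. A kernel-dependent change of variables is
combined with the KL inequality in \cite{CFS26}. Our change of variables is Minty's
parametrization \cite{Minty}, which exists for every Legendre kernel.

\subsection{Preliminaries and notations}
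We write $\widehat\partial f$ and $\partial f$ for the Fr\'echet and limiting
subdifferentials \cite{RW98}, and $\iota_C$ for the indicator function of $C$. A proper
lsc convex function $h$ is a \emph{Legendre kernel} if it is differentiable and
strictly convex on $\Omega=\operatorname{int}\dom h\neq\emptyset$, and $\norm{\nabla h}$
tends to infinity at every boundary point of $\Omega$. Then $\nabla h$ is continuous on
$\Omega$ and $\dom\partial h=\Omega$. We set
\[
D_h(z,x)=h(z)-h(x)-\scal{\nabla h(x)}{z-x},\qquad z\in\dom h,\ x\in\Omega .
\]

A \emph{desingularizing function} is a continuous concave function $\varphi$ on some
interval $[0,\eta)$, with $\varphi(0)=0$, that is $C^1$ with $\varphi'>0$ on $(0,\eta)$.
A proper lsc function $F$ is a \emph{KL function} if each $\bar u\in\dom\partial F$
admits such a $\varphi$ with
\[
\varphi'\big(F(u)-F(\bar u)\big)\operatorname{dist}\big(0,\partial F(u)\big)\ge1
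\]
for all $u$ near $\bar u$ with $0<F(u)-F(\bar u)<\eta$.

\emph{Definable} refers to a fixed o-minimal structure on the real field \cite{DM96},
such as the semialgebraic or the globally subanalytic sets. Every proper lsc
definable function is a KL function \cite{BDLS07,ABRS10}.

\section{Problem setting and Model BPG algorithm}

The next two assumptions are in force throughout Sections 2--4.

\begin{assumption}
The function $f:\R^N\to\R\cup\{+\infty\}$ is proper, lsc and bounded from below, $h$ is
a Legendre kernel, and $\dom f\cap\Omega\ne\emptyset$.
\end{assumption}

We write $f_k$ for the model used at $x_k$. It may depend on $k$ and on the whole
history of the run.

\begin{assumption}[MAP]\label{ass:map}
There are $\ub>0$ and $\lb\ge0$ such that, for all $k$ and all $z\in\dom h$,
\[
f(z)-\ub D_h(z,x_k)\le f_k(z)\le f(z)+\lb D_h(z,x_k).
\]
\end{assumption}

A negative $\lb$ in \eqref{eq:map-intro} can always be replaced by $0$.

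\begin{algo}[Model BPG with inexact steps]\label{alg}
Fix $x_0\in\dom f\cap\Omega$, $0<\underline\tau\le\bar\tau<1/\ub$ and $\beta\in(0,1]$.
For $k\ge0$, pick $\tau_k\in[\underline\tau,\bar\tau]$, let
$Q_k=f_k+\tau_k^{-1}D_h(\cdot,x_k)$ on $\dom h$, and find $x_{k+1}\in\Omega$ with
\begin{equation}\label{eq:step}
f(x_k)-Q_k(x_{k+1})\ge\beta\big(f(x_k)-\inf Q_k\big).
\end{equation}
\end{algo}

Since $Q_k\ge f$ and $Q_k(x_k)=f(x_k)$, the right side of \eqref{eq:step} is finite and
nonnegative. The choice $\beta=1$ is the algorithm of \cite{MFO}. Our results apply to
every sequence satisfying \eqref{eq:step}. Such sequences exist under the hypotheses
of \cite{MFO}, and they always exist if $\Omega=\R^N$ and $\beta<1$. We abbreviate
\[
D_k=D_h(x_{k+1},x_k),\qquad \eps=1/\bar\tau-\ub>0,\qquad K=1/\underline\tau+\lb .
\]

\section{Global convergence analysis of Model BPG algorithm}

The Lyapunov function of \cite{MFO} contains the model, and (M) serves to
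differentiate it. We eliminate the model in the first step. We then bound
$\sqrt{D_k}$ by a telescoping term, and finally ask when this bound controls the
iterates.

\subsection{Envelope gap}
Our measure of progress is the difference between $f$ and its Bregman--Moreau
envelope,
\[
G(x)=f(x)-\inf_{z\in\dom h}\big\{f(z)+KD_h(z,x)\big\}\in[0,\infty),
\qquad x\in\dom f\cap\Omega .
\]
If $G(\bx)=0$, then $f\ge f(\bx)-KD_h(\cdot,\bx)$ on $\dom h$. As
$D_h(z,\bx)=o(\norm{z-\bx})$, this gives $0\in\widehat\partial f(\bx)\subset\partial f(\bx)$.

\subsection{Sufficient descent property}
\begin{proposition}
For all $k$,
\begin{equation}\label{eq:descent}
f(x_k)-f(x_{k+1})\ge\eps D_k+\beta G(x_k).
\end{equation}
\end{proposition}
\begin{proof}
Assumption~\ref{ass:map} gives $f+\eps D_h(\cdot,x_k)\le Q_k\le f+KD_h(\cdot,x_k)$. Use the
first inequality on the left of \eqref{eq:step} and the second on the right.
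\end{proof}

\begin{remark}\label{rem:xlp}
From here on, \eqref{eq:descent} is the only property of the sequence that we use.
Algorithm~1 of \cite{XLP26} takes models
$\varphi_k\le f-f(x_k)+\frac\ell2\norm{\cdot-x_k}^2$, minimizes
$\varphi_k+\frac1{2\alpha_k}\norm{\cdot-x_k}^2$ with $\alpha_k\in[\underline\alpha,\bar\alpha]$,
and requires $f(x_{k+1})-f(x_k)\le c\,\varphi_k(x_{k+1})$. This implies
\eqref{eq:descent} with $h=\frac12\norm\cdot^2$, $\beta=c$, $\eps=c/\bar\alpha$ and
$K=\ell+1/\underline\alpha$. Hence Theorem~\ref{thm:main} covers that scheme without weak
convexity of $f$ or convexity of the models.
\end{remark}

\subsection{A substitute for the relative error condition}
Given $\bx\in\Omega$, we consider two alternative hypotheses.
\begin{itemize}
\item[(A)] $f$ is a KL function and $\nabla h$ is Lipschitz near $\bx$.
\item[(B)] $f$ and $h$ are definable.
\end{itemize}

\begin{lemma}[Gap inequality]\label{lem:gap}
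Let $\bx\in\dom f\cap\Omega$ satisfy $G(\bx)=0$, and assume (A) or (B). There are a
neighborhood $U\subset\Omega$ of $\bx$ and a desingularizing function $\Theta$ on some
$[0,\eta)$ such that
\[
\Theta'\big(f(x)-f(\bx)\big)\sqrt{G(x)}\ge1
\qquad\text{if }x\in U\text{ and }0<f(x)-f(\bx)<\eta .
\]
\end{lemma}
\begin{proof}
Under (A), let $\Psi$ be the identity. Under (B), let $\Psi(x)=x+\nabla h(x)$. This is a
definable homeomorphism from $\Omega$ onto $\R^N$, whose inverse is the Euclidean
proximal map of $h$ \cite{Minty,RW98}, and
\[
D_h(z,x)\le\scal{\nabla h(z)-\nabla h(x)}{z-x}\le\tfrac14\norm{\Psi(z)-\Psi(x)}^2 .
\]
In both cases $F=f\circ\Psi^{-1}-f(\bx)$ is a KL function. Moreover, there are $M>0$
and a closed ball $B$ of radius $2\rho$ about $\bar u=\Psi(\bx)$, with
$\Psi^{-1}(B)\subset\Omega$, such that
\[
KD_h\big(\Psi^{-1}(v),\Psi^{-1}(u)\big)\le M\norm{v-u}^2,\qquad u,v\in B .
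\]
From $G(\bx)=0$ we get $F\ge-M\norm{\cdot-\bar u}^2$ on $B$, so $0\in\partial F(\bar u)$.
After shrinking $\rho$, the KL inequality holds on $B\cap\{0<F<\eta\}$ with some
$\varphi$ and some $\eta\le M\rho^2$. Put
\[
U=\{x\in\Omega:\norm{\Psi(x)-\bar u}<\rho\},\qquad
\Theta(r)=4\sqrt r+8\sqrt M\,\varphi(r/2).
\]

Let $x\in U$, $u=\Psi(x)$, $r=F(u)\in(0,\eta)$ and $g=G(x)$. If $g\ge r/4$, the claim
follows from $\Theta'(r)\ge2/\sqrt r$. Suppose $g<r/4$, and let $v$ minimize
$F+2M\norm{\cdot-u}^2$ over $B$. The definition of $G$ and the minimality of $v$ give
\[
r-g\le F(v)+M\norm{v-u}^2\le r-M\norm{v-u}^2 .
\]
Thus $M\norm{v-u}^2\le g$ and $r/2<F(v)\le r$. In particular $\norm{v-u}<\rho$, so $v$ is
interior to $B$ and $4M(u-v)\in\partial F(v)$. Since $\varphi'$ is nonincreasing,
\[
1\le\varphi'(r/2)\,4M\norm{v-u}\le4\sqrt M\,\varphi'(r/2)\sqrt g\le\Theta'(r)\sqrt g .
\qedhere
\]
\end{proof}

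\subsection{Subsequential convergence}
\begin{proposition}\label{prop:sub}
\begin{itemize}
\item[(i)] If $\bx\in\Omega$ is a limit point of $(x_k)$, then $f(x_k)\downarrow f(\bx)$ and
$G(\bx)=0$.
\item[(ii)] If $B\subset\Omega$ is compact and $\rho>0$, then $\norm{x_{k+1}-x_k}<\rho$ for all
large $k$ with $x_k\in B$.
\end{itemize}
\end{proposition}
\begin{proof}
By \eqref{eq:descent}, $f(x_k)$ decreases to a finite value $f^*$, while $D_k\to0$ and
$G(x_k)\to0$.

(i) For $z\in\dom h$ we have $f(x_k)-G(x_k)\le f(z)+KD_h(z,x_k)$. Along a subsequence
tending to $\bx$, this yields $f^*\le f(z)+KD_h(z,\bx)$. Lower semicontinuity gives
$f(\bx)\le f^*$, and $z=\bx$ gives equality. Hence $G(\bx)=0$.

(ii) We may assume that the closed $\rho$-neighborhood of $B$ lies in $\Omega$. By strict
convexity and compactness, $D_h(z,x)$ has a positive minimum over $x\in B$,
$\norm{z-x}=\rho$. By convexity in $z$, the same lower bound holds for
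$\norm{z-x}\ge\rho$. Now use $D_k\to0$.
\end{proof}

\subsection{Separating points of the kernel}
The function $\sqrt{D_h}$ obeys no triangle inequality, so summability of $\sqrt{D_k}$
does not by itself imply convergence. The following property closes this gap.

\begin{definition}
A point $\bx\in\Omega$ is \emph{separating} for $h$ if there is a continuous injective map
$\Phi$, from a neighborhood of $\bx$ to a Euclidean space, such that
\[
\norm{\Phi(z)-\Phi(x)}^2\le D_h(z,x)\qquad\text{for all $x,z$ near $\bx$.}
\]
\end{definition}

\begin{lemma}\label{lem:sep}
Suppose that, on an open ball about $\bx$ in $\Omega$, there are a strictly convex $C^1$
function $h_0$ and $L>0$ such that $h-h_0$ and $\frac L2\norm\cdot^2-h_0$ are convex. Then
$\bx$ is separating, with $\Phi=\nabla h_0/\sqrt{2L}$. In particular, one can take for
$\Phi$ a multiple of $\nabla h$ if $\nabla h$ is Lipschitz near $\bx$, and a multiple of the
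identity if $h$ is strongly convex near $\bx$.
\end{lemma}
\begin{proof}
We localize the usual cocoercivity argument. Let $w=\nabla h_0(z)-\nabla h_0(x)$. For
$x,z$ close to $\bx$, the point $z-w/L$ lies in the ball, and
\[
0\le D_{h_0}(z-w/L,x)\le D_{h_0}(z,x)-\frac{\norm w^2}{2L}\le D_h(z,x)-\frac{\norm w^2}{2L}.
\]
Strict convexity makes $\nabla h_0$ injective. For the last assertion, take $h_0=h$ or
$h_0=c\norm\cdot^2$ with small $c>0$.
\end{proof}

A definable kernel is $C^2$ off a set of codimension one, so it is separating there.
The next theorem gains one more dimension. Its proof, in Appendix~\ref{app:codim},
shows that convexity prevents the Hessian from degenerating in the tangential
directions at generic points of a hypersurface.

\begin{theorem}[Codimension two]\label{thm:codim}
For every definable Legendre kernel $h$ on $\R^N$ there is a definable set
$\Sigma_h\subset\Omega$ of dimension at most $N-2$ (empty if $N=1$) such that all points of
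$\Omega\setminus\Sigma_h$ are separating.
\end{theorem}

\subsection{Global convergence to a stationary point of the objective function}

\begin{theorem}[Global convergence]\label{thm:main}
Let $(x_k)$ be generated by Algorithm~\ref{alg}, and let $\bx\in\Omega$ be one of its limit
points. Assume one of the following:
\begin{itemize}
\item[(a)] $f$ is a KL function and $\nabla h$ is Lipschitz near $\bx$;
\item[(b)] $f$ and $h$ are definable and $\bx$ is separating, as it is whenever
$\bx\notin\Sigma_h$;
\item[(c)] $f$ and $h$ are definable and $N\le2$.
\end{itemize}
Then
\[
x_k\to\bx,\qquad f(x_k)\to f(\bx),\qquad 0\in\widehat\partial f(\bx),\qquad
\sum_k\sqrt{D_k}<\infty .
\]
If in addition $h$ is strongly convex near $\bx$, then $\sum_k\norm{x_{k+1}-x_k}<\infty$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:sub}, $r_k=f(x_k)-f(\bx)$ decreases to $0$ and $G(\bx)=0$. In
particular $0\in\widehat\partial f(\bx)$. If some $r_k$ vanishes, \eqref{eq:descent} shows
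that the sequence is eventually constant, and we are done. Otherwise take
$U,\eta,\Theta$ from Lemma~\ref{lem:gap}. If $x_k\in U$ and $r_k<\eta$, concavity and
\eqref{eq:descent} give
\[
\Theta(r_k)-\Theta(r_{k+1})\ge\Theta'(r_k)\big(\eps D_k+\beta G(x_k)\big)
\ge2\,\Theta'(r_k)\sqrt{\eps\beta D_kG(x_k)} .
\]
With $C=1/(2\sqrt{\eps\beta})$, Lemma~\ref{lem:gap} therefore yields
\begin{equation}\label{eq:tele}
\sqrt{D_k}\le C\big(\Theta(r_k)-\Theta(r_{k+1})\big).
\end{equation}

\emph{Cases (a) and (b).} The point $\bx$ is separating, by Lemma~\ref{lem:sep} in case
(a). Choose $R>0$ such that the closed ball $B$ of radius $2R$ about $\bx$ lies in $U$
and the defining inequality of $\Phi$ holds on $B$. Then
\[
\mu=\min\{\norm{\Phi(x)-\Phi(\bx)}:R\le\norm{x-\bx}\le2R\}>0 .
\]
Since $\bx$ is a limit point, there are arbitrarily large $n$ with
\[
r_n<\eta,\qquad\norm{x_n-\bx}<R,\qquad\norm{\Phi(x_n)-\Phi(\bx)}+C\Theta(r_n)<\mu .
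\]
By Proposition~\ref{prop:sub}(ii), we may also require $\norm{x_{k+1}-x_k}<R$ whenever
$k\ge n$ and $x_k\in B$.

Suppose that $x_n,\dots,x_k$ are at distance less than $R$ from $\bx$. Then
$x_{k+1}\in B$, and \eqref{eq:tele} gives
\[
\norm{\Phi(x_{k+1})-\Phi(\bx)}\le\norm{\Phi(x_n)-\Phi(\bx)}+\sum_{j=n}^k\sqrt{D_j}<\mu .
\]
Hence $\norm{x_{k+1}-\bx}<R$. By induction, \eqref{eq:tele} holds for all $k\ge n$, so
$(\Phi(x_k))_{k\ge n}$ is a Cauchy sequence. Its limit must be $\Phi(\bx)$. As $\Phi$ is a
homeomorphism from $B$ onto its image, $x_k\to\bx$.

\emph{Case (c).} Now $\Sigma_h$ is finite. Suppose that $x_k\not\to\bx$. Choose $R>0$ so
small that $\norm{x_k-\bx}\ge R$ infinitely often, and that the closed ball of radius $R$
about $\bx$ lies in $\Omega$ and meets $\Sigma_h$ at most in $\bx$. Infinitely many $k$
satisfy $\norm{x_k-\bx}<R\le\norm{x_{k+1}-\bx}$. By Proposition~\ref{prop:sub}(ii), there is
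a limit point at distance exactly $R$ from $\bx$. By (b), the whole sequence converges
to that point, which is a contradiction.

In all cases \eqref{eq:tele} now holds for all large $k$, so $\sum_k\sqrt{D_k}<\infty$.
Under local strong convexity, $\norm{x_{k+1}-x_k}=O(\sqrt{D_k})$.
\end{proof}

\begin{remark}
Under (M), (K) and (S), the function $f(x)=f(x;x)$ is definable, $\nabla h$ is locally
Lipschitz on $\Omega$, and an interior limit point exists. So (a) applies and gives
finite length. The Lyapunov function of \cite{MFO} satisfies
\[
f(z;x)+\ub D_h(z,x)\ge f(z)\ge f(\bx)-KD_h(z,\bx),
\]
with equality at $(\bx,\bx)$, which is therefore one of its critical points. This
recovers both global convergence theorems of \cite{MFO}.
\end{remark}

\begin{theorem}[Convergence rates]
In case (a) of Theorem~\ref{thm:main}, suppose that $f$ satisfies the KL inequality at
$\bx$ with $\varphi(s)=cs^{1-\theta}$, where $\theta\in[\frac12,1)$. Then
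$\norm{\nabla h(x_k)-\nabla h(\bx)}$ is $O(q^k)$ for some $q\in(0,1)$ if $\theta=\frac12$, and
is $O(k^{-(1-\theta)/(2\theta-1)})$ otherwise. If $h$ is strongly convex near $\bx$, the
same bounds hold for $\norm{x_k-\bx}$.
\end{theorem}
\begin{proof}
We may assume that all $r_k$ are positive. Here $\Theta'(r)=O(r^{-\theta})$, so
\eqref{eq:descent} and Lemma~\ref{lem:gap} give $r_k-r_{k+1}\ge c'r_k^{2\theta}$ for some
$c'>0$ and all large $k$. If $\theta=\frac12$, then $r_k$ decays geometrically. Otherwise
convexity gives $r_{k+1}^{1-2\theta}-r_k^{1-2\theta}\ge(2\theta-1)c'$, so
$r_k=O(k^{-1/(2\theta-1)})$. Summing \eqref{eq:tele} gives
$\norm{\Phi(x_k)-\Phi(\bx)}\le C\Theta(r_k)=O(r_k^{1-\theta})$ for either choice of $\Phi$ in
Lemma~\ref{lem:sep}.
\end{proof}

\section{Examples}

For the usual kernels every point is separating. Let $\phi:\R\to\R$ be definable,
strictly convex and $C^1$. Off a finite set, $\phi''$ exists and is continuous and
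positive. Integrating $\min\{\phi'',1\}$ twice gives a strictly convex $C^1$ function
$\phi_0$ such that $\phi-\phi_0$ and $t^2/2-\phi_0$ are convex. Replacing $\phi$ by $\phi_0$
supplies the function $h_0$ of Lemma~\ref{lem:sep} for
\[
h(x)=\sum_j\phi_j(\scal{a_j}x)\quad(a_j\text{ spanning }\R^N),
\qquad h(X)=\tr\phi(X)\quad(X\text{ symmetric}).
\]
This includes $\norm x_p^p$ and its Schatten analogue for $1<p<\infty$. It also includes
$|x_1|^{3/2}+x_2^4$, which near the origin is neither strongly convex nor Lipschitz
smooth. Adding a differentiable convex function preserves separating points.

In the rest of this section, $h$ is such a kernel, $f$ is definable and coercive, and
$f^{0}$ is any proper lsc function, for instance an $\ell_0$ or rank penalty. By
Theorem~\ref{thm:main}(b), convergence to a critical point follows as soon as MAP is
verified.

\subsection{Additive composite problems}
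Let $f=f^{0}+f^{1}$, where $f^{1}$ is $C^1$ and $Lh\pm f^{1}$ are convex. The model
\[
f_k(z)=f^{0}(z)+f^{1}(x_k)+\scal{\nabla f^{1}(x_k)}{z-x_k}
\]
satisfies MAP with $\ub=\lb=L$. Unlike in \cite[Section 4.1]{MFO}, $f^{0}$ need not be
regular and $f^{1}$ need not be $C^2$.

\subsection{Composite problems}
Let $f=f^{0}+g\circ F$, where $g$ is $Q$-Lipschitz and
$\norm{F(z)-F(x)-\nabla F(x)(z-x)}\le LD_h(z,x)$. The model
\[
f_k(z)=f^{0}(z)+g\big(F(x_k)+\nabla F(x_k)(z-x_k)\big)
\]
satisfies MAP with $\ub=\lb=QL$. Nonregular losses such as $g(y)=\sum_i\min\{|y_i|,1\}$
are allowed. In both examples one may add to $f_k$ any term bounded in absolute value by
a fixed multiple of $D_h(\cdot,x_k)$, after enlarging the constants. For strongly convex
$h$, this covers quasi-Newton terms with bounded matrices.

\section{Counterexamples}

\subsection{Definable kernels in dimensions three and four}
The exact model $f_k=f$ satisfies MAP with $\lb=0$ and any $\ub>0$. It gives the Bregman
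proximal point method.

\begin{theorem}\label{thm:three}
There are a strictly convex semialgebraic $C^1$ function $h:\R^3\to\R$, a proper lsc
semialgebraic function $f$ with compact domain, and $x_0\in\dom f$ with the following
property. For every sequence with $x_{k+1}\in\Argmin\{f+D_h(\cdot,x_k)\}$, the set of limit
points is a simple closed curve.
\end{theorem}

By Theorem~\ref{thm:main}(b), no point of this curve $\mathcal C$ is separating. For
$N>3$, add half the squared norm of the remaining variables to both $f$ and $h$. The
failure persists, and no point of $\mathcal C\times\R^{N-3}$ is separating. Thus
\emph{Theorem~\ref{thm:main}(c) fails in every dimension $N\ge3$, and the bound $N-2$ in
Theorem~\ref{thm:codim} is attained.} Smooth objectives do not avoid the phenomenon.

\begin{theorem}\label{thm:four}
There are globally subanalytic $C^1$ functions $f,h:\R^4\to\R$, with $f$ coercive, $h$
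strictly convex and $h\pm f$ convex, and a sequence with
\[
\nabla h(x_{k+1})=\nabla h(x_k)-\tfrac12\nabla f(x_k)
\]
whose set of limit points is a simple closed curve.
\end{theorem}

This is Model BPG with the linear model, $\ub=\lb=1$ and $\tau_k=\frac12$. In both proofs we
prescribe the Bregman distance on a surface and extend it to the whole space. The details
are in Appendices~\ref{app:ext}--\ref{app:four}.

\subsection{The remaining hypotheses}
\begin{proposition}\label{prop:plane}
In each case below there are a coercive semialgebraic $f$ on $\R^2$, models satisfying MAP,
and a nonconvergent sequence generated by Algorithm~\ref{alg} with $\beta=1$:
\begin{itemize}
\item[(i)] $h$ is Burg's entropy;
\item[(ii)] $\alpha\in(0,1)$ is given, and $h$ is a suitable Legendre kernel with
$\Omega=\R^2$ and locally $\alpha$-H\"older gradient.
\end{itemize}
\end{proposition}

By (i), the interior limit point cannot be dispensed with when only MAP is assumed. By
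(ii), Theorem~\ref{thm:main} needs the Lipschitz exponent in (a) and the definability of $h$
in (c).

\begin{proof}
Take $h(w,t)=h_1(w)+h_2(t)$ and $f(w,t)=\iota_I(w)+g(t)$, where $I$ is a compact interval. Let
$t_{k+1}$ minimize $g+D_{h_2}(\cdot,t_k)$, and put $d_k=D_{h_2}(t_{k+1},t_k)$. We claim that
$x_k=(w_k,t_k)$ is a Model BPG sequence whenever $w_k\in I$ and
$D_{h_1}(w_{k+1},w_k)\le d_k$. Indeed, let $f_k$ agree with $f$ except that
$f_k(x_{k+1})=f(x_{k+1})-\frac12D_k$. Then MAP holds with $\ub=\frac12$ and $\lb=0$. For
$\tau_k=1$,
\[
Q_k(x_{k+1})\le g(t_{k+1})+d_k=\min\{f+D_h(\cdot,x_k)\},
\]
so $x_{k+1}$ minimizes $Q_k$.

(i) Let $h_1=h_2=-\log$, $I=[1,2]$, $g(t)=t+\iota_{[0,\infty)}(t)$ and $t_k=1/(k+1)$. Then
$d_k=\log(1+t_k)-t_k/(1+t_k)\ge t_k^2/8$. Thus all steps with $|w_{k+1}-w_k|\le t_k/2$ are
allowed, and $w_k$ can cross $I$ infinitely often.

(ii) Fix $p\in(\frac12,2^{-\alpha}]$. Let $\nu$ be the probability measure on $I=[0,1]$ that
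divides the mass of each dyadic interval between its halves in the ratio $p:1-p$. Let
$h_1'(w)=\nu([0,w])$ on $I$ and $h_1'(w)=w$ elsewhere. This function is strictly increasing
and locally $\alpha$-H\"older.

The Bregman distance between the endpoints of an interval $J\subset I$, in either order, is at
most $m(J)=|J|\nu(J)$. The root $\gamma$ of $(p/2)^\gamma+((1-p)/2)^\gamma=1$ is less than
$\frac12$. For $0<d<1$, the maximal dyadic intervals with $m(J)\le d$ partition $I$. They
satisfy $\sum m(J)^\gamma=1$ and $m(J)>(1-p)d/2$, so there are $O(d^{-\gamma})$ of them.

Now take $h_2(t)=t^2/2$, $g(t)=t^{2n}$ and $t_0=1$. From $t_k-t_{k+1}=2nt_{k+1}^{2n-1}$ we get
$t_k\asymp k^{-1/(2n-2)}$ and $d_k\asymp k^{-2-1/(n-1)}$. Choose $n$ with
$\gamma(2+\frac1{n-1})<1$. For all large $j$, the sequence $w_k$ can then cross $I$ while
$2^j\le k<2^{j+1}$.
\end{proof}

\section{Conclusion}
In the interior of the domain, the convergence of Model BPG requires nothing of the models
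beyond MAP. For definable problems, the only obstruction is a set of codimension two
determined by the kernel. It is harmless in the plane, and it can carry nonconvergent
sequences from dimension three on. We do not know whether mirror descent on a relatively
smooth definable function can already fail in $\R^3$.

\appendix

\section{Proof of Theorem~\ref{thm:codim}}\label{app:codim}

We use $C^3$ cell decomposition and the dimension theory of definable sets \cite{DM96}. In
particular, the frontier $\overline S\setminus S$ of a nonempty definable set $S$ has smaller
dimension than $S$. Call a definable set \emph{small} if its dimension is at most $N-2$. We
discard finitely many small sets, and $\Sigma_h$ consists of the discarded points of $\Omega$.

\paragraph{Step 1: generic points of a hypersurface.}
Partition $\Omega$ into finitely many $C^3$ cells such that the restrictions of $h$ and $\nabla h$
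to each cell are $C^3$. Points of open cells are separating by Lemma~\ref{lem:sep}. Discard the
closures of the small cells and the frontiers of the cells of dimension $N-1$.

Let $M$ be a cell of dimension $N-1$. Each remaining point of $M$ has a neighborhood that meets
only $M$ and open cells. After a permutation of coordinates, the remaining part of $M$ is the
graph of a $C^3$ function $m$ over an open set $T\subset\R^{N-1}$. Put
\[
H(t,u)=h\big(t,m(t)+u\big),\qquad a(t)=H(t,0),\qquad b(t)=H_u(t,0).
\]
On a definable open neighborhood of $T\times\{0\}$, the function $H$ is $C^1$, and it is $C^3$ where
$u\neq0$. The functions $a$ and $b$ are $C^3$.

Let $\phi$ be a partial derivative of $H$ of order at most three, considered on one of the two
sides $\pm u>0$. Half-balls are connected, so the cluster values of $\arctan\phi$ at $(t,0)$ form an
interval. This interval is the fiber over $(t,0)$ of the frontier of the graph of $\arctan\phi$. That
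frontier has dimension at most $N-1$, so the interval is a single point for $t$ outside a small set.
Discard the closures of these finitely many small sets. Then each $\phi$ has a limit in
$[-\infty,\infty]$ as $(t',u)\to(t,0)$ within either side, for every $t\in T$.

If the limit function $\phi_0$ of some $\phi$ of order at most two is finite and differentiable, then
the limit of $\partial_{t_i}\phi$ is $\partial_{t_i}\phi_0$. To see this, apply the mean value theorem to
$(\phi(t+\delta e_i,u)-\phi(t,u))/\delta$, let $u\to0$, and then let $\delta\to0$. Starting from $H\to a$ and
$H_u\to b$, we obtain on both sides
\begin{equation}\label{eq:limits}
H_{tt}\to\nabla^2a,\qquad H_{tu}\to\nabla b,\qquad H_{ttu}\to\nabla^2b .
\end{equation}
In particular, $H_{tt}(t,u)=\nabla^2a(t)+O(|u|)$ for fixed $t$.

The map $y(t)=\nabla h(t,m(t))=(\nabla a-b\nabla m,\ b)$ is injective, because $h$ is strictly convex. By
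the constant rank theorem, the set where $y$ is not an immersion has empty interior. It is
therefore small, and we discard it. Fix a remaining $t\in T$.

\paragraph{Step 2: the tangential Hessian is positive definite.}
For $u\ne0$ and $w=(v,\scal{\nabla m}v+\nu)$, the chain rule gives
\begin{equation}\label{eq:hess}
0\le\nabla^2h[w,w]=(H_{tt}-H_u\nabla^2m)[v,v]+2\nu\scal{H_{tu}}v+\nu^2H_{uu}.
\end{equation}
Hence $g=\nabla^2a(t)-b(t)\nabla^2m(t)$ is positive semidefinite. Suppose that $gv=0$ for some
$v\neq0$. Since
\[
y'(t)v=\big(gv-\scal{\nabla b}v\nabla m,\ \scal{\nabla b}v\big)\ne0,
\]
we have $\scal{\nabla b(t)}v\ne0$. Choose a side on which $u\,\nabla^2m(t)[v,v]\ge0$. Convexity in $u$
shows that $H_u(t,u)-b(t)$ has the sign of $u$. On this side, therefore,
\[
(H_{tt}-H_u\nabla^2m)[v,v]=g[v,v]+O(|u|)-(H_u-b)\nabla^2m[v,v]\le C|u| .
\]
The quadratic \eqref{eq:hess} in $\nu$ has nonpositive discriminant, so
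$\scal{H_{tu}}v^2\le C|u|H_{uu}$. By \eqref{eq:limits}, $H_{uu}(t,u)\ge c/|u|$ for some $c>0$ and small
$|u|$ on this side. Integrating in $u$ contradicts the continuity of $H_u$ at $u=0$. Thus $g\succ0$.

\paragraph{Step 3: a comparison function.}
Call a side \emph{steep} if $H_{uu}\to\infty$ at $(t,0)$ on that side. By \eqref{eq:limits},
\eqref{eq:hess} and Step~2, near $\bx=(t,m(t))$ the Hessian $\nabla^2h$ is uniformly positive definite on
a steep side. It is bounded on a side that is not steep. Define
\[
\tilde h\big(t',m(t')+u\big)=
\begin{cases}
a(t')+b(t')u+\Lambda u^2&\text{on steep sides},\\
H(t',u)&\text{elsewhere}.
\end{cases}
\]
Values and first derivatives match at $u=0$, so $\tilde h$ is $C^1$. On a steep side, the form
\eqref{eq:hess} for $\tilde h$ tends to $g[v,v]+2\nu\scal{\nabla b}v+2\Lambda\nu^2$ at $\bx$. We fix $\Lambda$ so
large that this form is positive definite. Then there are an open ball $B$ about $\bx$ and constants
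$\delta,L>0$ such that $h_0=\delta\tilde h$ satisfies
\[
0\preceq\nabla^2h_0\preceq\nabla^2h,\qquad\nabla^2h_0\preceq LI\qquad\text{on }B\setminus M,
\]
with $\nabla^2h_0\succ0$ on steep sides.

Almost every segment in $B$ meets $M$ in a set of length zero, which is finite by definability. The
$C^1$ functions $h_0$, $h-h_0$ and $\frac L2\norm\cdot^2-h_0$ are convex on such segments. By continuity they
are convex on $B$.

Finally, every nondegenerate segment in $B$ contains a subsegment that lies in $M$ or in one open
side. On that subsegment, either $h_0=\delta h$ or $\nabla^2h_0\succ0$. So $h_0$ is affine on no segment, and
is strictly convex. By Lemma~\ref{lem:sep}, $\bx$ is separating. \qed

\section{Legendre kernels with prescribed Bregman distances}\label{app:ext}

Convex $C^1$ extension of jets from compact sets is due to Azagra and Mudarra \cite{AM20}. We need a
strictly convex and definable extension, which we obtain from the proximal average of
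\cite{BGLW08}.

\begin{lemma}\label{lem:ext}
Let $P$ be a compact semialgebraic set, and let $X,Y:P\to\R^N$ and $a:P\to\R$ be continuous and
semialgebraic. Suppose that
\[
\cD(p,q):=a(p)-a(q)-\scal{Y(q)}{X(p)-X(q)}>0\qquad\text{for }p\ne q .
\]
Then $X$ is injective, and there is a strictly convex, coercive, semialgebraic $C^1$ function
$h:\R^N\to\R$ with $h\circ X=a$ and $\nabla h\circ X=Y$. The same holds with ``globally subanalytic'' in
place of ``semialgebraic''.
\end{lemma}
\begin{proof}
Injectivity follows from $\cD(p,q)+\cD(q,p)=\scal{Y(p)-Y(q)}{X(p)-X(q)}$.

The {\L}ojasiewicz inequality \cite{DM96} states that if two continuous subanalytic functions on a
compact subanalytic set satisfy $u^{-1}(0)\subset v^{-1}(0)$, then $|u|\ge c|v|^m$ for some $c>0$ and $m$.
It provides $c>0$ and an even integer $m\ge2$ with
\[
\cD(p,q)\ge c\norm{X(p)-X(q)}^m+c\norm{Y(p)-Y(q)}^m .
\]
Let $\ell_q(z)=a(q)+\scal{Y(q)}{z-X(q)}$, and set
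\[
g_1(z)=\max_{q\in P}\big\{\ell_q(z)+c\norm{z-X(q)}^m\big\},\quad
g_0(w)=\max_{p\in P}\big\{\scal{X(p)}w-a(p)+c\norm{w-Y(p)}^m\big\}.
\]
Both functions are finite, strictly convex and of superlinear growth. Hence the conjugate $g_2=g_0^*$
is finite, $C^1$ and of superlinear growth. The bound on $\cD$ gives $g_1(X(q))=a(q)$ and
$g_0(Y(q))=\scal{X(q)}{Y(q)}-a(q)$. Together with $g_0\ge\scal{X(q)}\cdot-a(q)$, this shows that
$g_i\ge\ell_q$, with equality at $X(q)$, for $i=1,2$. Define
\[
h(z)=\tfrac12\min_w\big\{g_1(w)+g_2(2z-w)+\norm{w-z}^2\big\}.
\]
The minimum is attained, and the expression is strictly convex in $(z,w)$, so $h$ is strictly convex.
Freezing $w$ at a minimizer gives a $C^1$ function that touches $h$ from above. Hence the convex
function $h$ is differentiable, and therefore $C^1$. Every common convex minorant of $g_1$ and $g_2$ is a
minorant of $h$. Thus $h$ is coercive and $h\ge\ell_q$. Taking $w=z=X(q)$ gives $h(X(q))=a(q)$, and so
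$\nabla h(X(q))=Y(q)$. All these operations preserve definability.
\end{proof}

In the next two appendices, $P$ is the product of an interval of small length $\sigma$ with the unit
circle. For $p=(r,\theta)$ and $q=(\rho,\phi)$ we write
\[
\delta=r-\rho,\qquad\psi=\theta-\phi,\qquad\Delta=\omega(r)-\omega(\rho),
\]
where $\omega$ is specified in each case. Implied constants do not depend on $\sigma$ or on the angles.

\section{Proof of Theorem~\ref{thm:three}}\label{app:three}

We arrange that $\cD(\cdot,q)$ has a second, slightly shallower well at a small angle from $q$, and that
the objective makes this well preferable. The limit curve comes from a projective image of the
trigonometric moment curve. The same curve underlies the $\mathrm{SL}_2(\R)$-invariant convex domains
used in Hilbert geometry \cite{CM14}.

\paragraph{Step 1: parameters.}
Let $r,\rho\in[1-\sigma,1]$, and put
\[
A(r)=r^2+\tfrac12+(1-r)^2,\qquad\omega(r)=\arcsin\big(\tfrac25(1-r)^{5/2}\big).
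\]
Set $s=1-\rho$, $\kappa=-\omega'(\rho)=s^{3/2}(1+O(s))$ and $\mu=2\kappa^2$. We choose
$\lambda=\lambda(s)\in[0,\pi/2)$ with
\begin{equation}\label{eq:lambda}
\frac{\rho A'(\rho)}{A(\rho)}=\frac{2\cos^2\lambda+2\mu-\rho\kappa\sin2\lambda}{\frac12+2\mu+\cos^2\lambda}.
\end{equation}
If $\sin^2\lambda=ts$ with $t\in[4,6]$, the two sides equal $\frac43-\frac{20}9s+O(s^2)$ and
$\frac43-\frac49ts+O(s^2)$. So a solution $t\in(4,6)$ exists for small $s>0$. Take the smallest one, and
put $\lambda(0)=0$, which also solves \eqref{eq:lambda}. Then $\sin\lambda$ is semialgebraic in $s$ and tends
to $0$ with $s$. Hence it is continuous on $[0,\sigma]$ for small $\sigma$. Let
\[
c=\frac{\frac12+2\mu+\cos^2\lambda}{A(\rho)}=1+O(s),\qquad
J(\psi)=\cos\lambda\cos(\psi-\lambda)+\mu\cos\psi,
\]
and define the continuous semialgebraic function
\begin{equation}\label{eq:Gamma}
\Gamma(p,q)=cA(r)-2\frac r\rho J(\psi+\Delta)+\frac12\cos2(\psi-\lambda).
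\end{equation}

\paragraph{Step 2: positivity.}
Let $W=\cos(\psi-\lambda)-\frac r\rho\cos\lambda$. Expanding the squares shows that
\[
\Gamma=W^2+\mu\Big|e^{i\psi}-\frac r\rho\Big|^2
+\Big[cA(r)-\frac12-\mu-(\cos^2\lambda+\mu)\frac{r^2}{\rho^2}\Big]
-2\frac r\rho\big(J(\psi+\Delta)-J(\psi)\big).
\]
The bracket is quadratic in $r$. By the choice of $c$ and by \eqref{eq:lambda}, it equals
$-\kappa\delta\sin2\lambda+(1+O(s))\delta^2$. Put $\hat s=\max\{1-r,1-\rho\}$. Since
$\Delta=-\kappa\delta+O(\hat s^{1/2}\delta^2)$, the last term, with its sign, is
$2\kappa\delta J'(\psi)+O(\hat s^{1/2}\delta^2)$. Also $\sin2\lambda=2J'(0)$, and
$|e^{i\psi}-r/\rho|^2=\frac r\rho|e^{i\psi}-1|^2+\delta^2/\rho^2$. Therefore
\begin{equation}\label{eq:expand}
\Gamma=W^2+\delta^2-2\kappa\delta\,j(\psi)+2\frac r\rho\kappa^2|e^{i\psi}-1|^2+O(\hat s^{1/2}\delta^2),
\end{equation}
where $j(\psi)=J'(0)-J'(\psi)=\int_0^\psi J$ satisfies $|j(\psi)|\le(1+\mu)|e^{i\psi}-1|$. The form
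$\delta^2-2\delta\xi+2\xi^2$ is at least $\frac13(\delta^2+\xi^2)$. For small $\sigma$ we conclude that
\begin{equation}\label{eq:lower}
\Gamma\ge\tfrac14\big(W^2+\delta^2+\kappa^2|e^{i\psi}-1|^2\big).
\end{equation}
We have $\Gamma(q,q)=0$, and \eqref{eq:lower} gives $\Gamma(p,q)>0$ for $p\ne q$. In the case $r=\rho=1$, where
$\kappa=0$, this holds because $W=\cos\psi-1$.

\paragraph{Step 3: the kernel.}
Set $n(p)=A(r)+\cos2\theta$ and $\tilde n(q)=c-\frac12\cos2(\phi+\lambda)$. Both lie in $[\frac14,\frac52]$ for small
$\sigma$. Define
\[
X(p)=\frac{\big(r\cos(\theta+\omega(r)),\ r\sin(\theta+\omega(r)),\ \sin2\theta\big)}{n(p)},
\qquad a(p)=\frac{A(r)}{n(p)} .
\]
Note that $\cos2\theta/n(p)=1-a(p)$ and $\psi+\Delta=(\theta+\omega(r))-(\phi+\omega(\rho))$. By \eqref{eq:Gamma} and the
addition formulas, $\Gamma(p,q)/n(p)$ is thus an affine function of $(X(p),a(p))$, in which $a(p)$ has
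coefficient $\tilde n(q)$. It vanishes at $p=q$. Hence there is a continuous semialgebraic map $Y$ with
\[
\frac{\Gamma(p,q)}{n(p)\tilde n(q)}=a(p)-a(q)-\scal{Y(q)}{X(p)-X(q)} .
\]
Lemma~\ref{lem:ext} gives a kernel $h$ on $\R^3$ for which this quantity is $D_h(X(p),X(q))$. Let
$f(X(p))=64(1-r)^3$, and let $f=+\infty$ outside $X(P)$.

\paragraph{Step 4: one proximal step.}
Let the current point be $X(q)$, with $s>0$ small. The step minimizes over $p\in P$ the function
\[
\Xi(p)=64\,n(q)\tilde n(q)\big((s-\delta)^3-s^3\big)+\frac{n(q)}{n(p)}\Gamma(p,q).
\]
Put $d=2\kappa\lambda$ and $g=192\,n(q)\tilde n(q)s^2$. For small $s$,
\[
3s^2\le d\le5s^2,\qquad 2d\le g=O(s^2).
\]
A minimizer satisfies $\Xi(p)\le\Xi(q)=0$. Since $(s-\delta)^3-s^3\ge-3s^2\delta$, the bound \eqref{eq:lower} gives
$W^2+\delta^2\le Cs^2\delta$. Thus
\begin{equation}\label{eq:apriori}
0\le\delta=O(s^2),\qquad W=O(s^2).
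\end{equation}
Any $p$ satisfying \eqref{eq:apriori} has $\cos(\psi-\lambda)=\cos\lambda+O(s^2)$. As $\lambda\asymp s^{1/2}$, it follows
that, modulo $2\pi$,
\[
\text{either}\quad\psi=O(s^{3/2})\qquad\text{or}\quad\psi=2\lambda+O(s^{3/2}).
\]
In both cases $n(q)/n(p)=1+o(1)$, $j(\psi)=\psi(1+o(1))$ and $\kappa\psi=O(s^2)$ as $s\to0$. So \eqref{eq:expand}
gives, uniformly in $\phi$,
\[
\Xi(p)=W^2+(\delta-\kappa\psi)^2+\kappa^2\psi^2-g\delta+o(s^4).
\]
In the first case $\kappa\psi=O(s^3)$, and hence $\Xi(p)\ge-g^2/4+o(s^4)$.

For comparison, take $\delta=d+g/2$ and the angle $\psi\in(\lambda,\lambda+\pi)$ for which $W=0$. This point of $P$
exists for small $s$, because $\delta<s$ and $\frac r\rho\cos\lambda\le1-2s+O(s^2)$. It satisfies \eqref{eq:apriori} and
$\kappa\psi=d+o(s^2)$. Its value is
\[
-g^2/4-d(g-d)+o(s^4)\le-g^2/4-9s^4+o(s^4).
\]
Consequently, for small $s$, every minimizer falls under the second case.

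\paragraph{Step 5: the orbit.}
Start from $x_0=X(1-s_0,0)$ with $s_0>0$ small, and write $x_k=X(1-s_k,\theta_k)$. Step~4 gives
\[
0<s_k(1-Cs_k)\le s_{k+1}\le s_k,\qquad\theta_{k+1}-\theta_k\asymp\sqrt{s_k}.
\]
By \eqref{eq:lower}, $s_k^4=O(D_k)$, so $s_k\to0$ by \eqref{eq:descent}. The lower bound on $s_{k+1}$ then forces
$\sum_ks_k=\infty$. Thus $\theta_k$ increases to infinity by increments that tend to zero. The set of limit
points is the simple closed curve $\{X(1,\theta):\theta\in\R\}$. \qed

\section{Proof of Theorem~\ref{thm:four}}\label{app:four}

\paragraph{Step 1: the data for $h$.}
Identify $\R^4$ with $\mathbb C^2$, and let $r,\rho\in[1,1+\sigma]$. Put $s=r-1$, $t=\rho-1$ and $\omega(r)=s^3$. Define
\[
X(p)=r\big(e^{i\theta},\,e^{2i(\theta+\omega(r))}\big),\qquad
Y(p)=r\big(2e^{i\theta},\,-\tfrac12(1-s^3)e^{2i(\theta+\omega(r))}\big),
\]
and let $a=a(r)$ be a primitive of $r(3+s^3)/2$. Direct computation gives
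\[
\cD(p,q)=a(r)-a(\rho)-a'(\rho)\delta+r\rho Z,\qquad Z=2(1-\cos\psi)-(1-t^3)\sin^2(\psi+\Delta).
\]
We have $2(1-\cos\psi)-\sin^2\psi=(1-\cos\psi)^2$ and $|\Delta|\le3t^2|\delta|+3\sigma\delta^2$. Moreover,
$6t^2|\delta\sin\psi|\le\frac12t^3\sin^2\psi+18t\delta^2$. Hence
\[
Z\ge(1-\cos\psi)^2+t^3\sin^2\psi-2|\Delta\sin\psi|-\Delta^2
\ge(1-\cos\psi)^2+\tfrac12t^3\sin^2\psi-O(\sigma\delta^2).
\]
Since $a''\ge\frac32$, for small $\sigma$ we obtain
\begin{equation}\label{eq:lower4}
\cD(p,q)\ge\tfrac12\big(\delta^2+(1-\cos\psi)^2+t^3|e^{i\psi}-1|^2\big).
\end{equation}

\paragraph{Step 2: the iteration map.}
Take $\rho=r-s^5$ and $\psi=cs^4$. Then $\Delta=3s^7+O(s^{11})$, and
\[
s^{-7}\partial_\psi Z=s^{-7}\big(2\sin\psi-(1-t^3)\sin2(\psi+\Delta)\big)
\]
is analytic in $(s,c)$, with value $2c-6$ at $s=0$. The implicit function theorem gives an analytic zero
$c(s)$ with $c(0)=3$. Define $T:P\to P$ and $V:P\to\R^4$ by
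\[
T(r,\theta)=\big(r-s^5,\ \theta-c(s)s^4\big),\qquad V(p)=2\big(Y(p)-Y(Tp)\big)=O(s^4).
\]

\paragraph{Step 3: the data for $f$.}
We have $\scal{Y(p)}{\partial_\theta X(p)}=0$ and $\scal{Y(q)}{\partial_\theta X(p)}=-r\rho\,\partial_\psi Z$. By Step~2, it follows
that $\scal{V(p)}{\partial_\theta X(p)}=0$. The function $\scal{V(p)}{\partial_rX(p)}$ is independent of $\theta$, analytic in $r$,
and $O(s^4)$. Let $b(r)$ be a primitive of it. Taylor expansion of $b$ and $X$ at $q$, with $|\psi|\le\pi$, gives
\[
\big|b(r)-b(\rho)-\scal{V(q)}{X(p)-X(q)}\big|=O\big(\sigma\delta^2+t^4\psi^2\big).
\]
By \eqref{eq:lower4}, this is at most $\frac12\cD(p,q)$ for small $\sigma$.

\paragraph{Step 4: conclusion.}
By Step~3, Lemma~\ref{lem:ext} applies to both triples $\big(X,\frac12(Y\pm V),\frac12(a\pm b)\big)$. It yields strictly
convex, coercive, globally subanalytic $C^1$ functions $g_\pm$ on $\R^4$. Such functions grow at most
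polynomially \cite{DM96}. Adding $\max\{\norm z^2-R^2,0\}^m$ to $g_+$, with $R$ and $m$ large, therefore makes
$g_+-g_-$ coercive and changes nothing near $X(P)$. Put
\[
h=g_++g_-,\qquad f=g_+-g_- .
\]
Then $h\pm f=2g_\pm$ are convex, and
\[
\nabla h(X(p))-\tfrac12\nabla f(X(p))=Y(p)-\tfrac12V(p)=\nabla h(X(Tp)).
\]
So $x_k=X(T^kp_0)$ is a mirror descent sequence. If $s_0>0$, then $s_{k+1}=s_k(1-s_k^4)$ decreases to $0$, which
forces $\sum_ks_k^4=\infty$. The angle decreases by $(3+o(1))s_k^4$ at step $k$. Hence the set of limit points is
the simple closed curve $\{(e^{i\theta},e^{2i\theta}):\theta\in\R\}$. \qed

\end{document}
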